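# Weakly Learning Monotone Boolean Functions under Unknown Ferromagnetic Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak learning of arbitrary monotone Boolean functions of $n$ dependent variables is considered. Kearns, Li and Valiant obtained advantage $\Omega(1/n)$ over random guessing when the positive and negative examples are uniformly distributed. We replace the uniform distribution by an unknown ferromagnetic Ising model and obtain advantage $\Omega(1/\sqrt{1+H})$ in polynomial time, where $H\le n$ is the entropy of the model. The interaction graph, the strengths of the couplings and the external fields are unrestricted. The result also holds for nonnegative interactions of any fixed order. As a function of $n$, the advantage is optimal up to a factor $O(\log n)$. We further show that positive association alone does not permit this improvement. For unknown associated distributions and polynomially many examples, the advantage $1/n$ is optimal up to a factor $O(\log^3 n)$.

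**Key words:** Machine Learning, Monotone Functions, Ising Model.

## 1 Introduction

We ask how well an arbitrary monotone Boolean function can be predicted in polynomial time when its variables are dependent. Kearns, Li and Valiant [KLV94, Theorem 15] achieved advantage $\Omega(1/n)$ under uniform distributions on the positive and on the negative examples. For uniform labeled examples, Blum, Burch and Langford [BBL98] achieved $\Omega(1/\sqrt n)$, and proved that polynomially many examples cannot guarantee more than $O(\log n/\sqrt n)$. O'Donnell and Wimmer [OW13] attained this limit. The order of the advantage is thus settled in the uniform case, and our aim is to relax the assumption on the distribution. It cannot be dropped altogether [KLV94].

Ferromagnetic Ising models are the standard models of positively dependent variables. For general such models, the only earlier polynomial-time guarantees we know of come from predicting with a single variable. The FKG inequality [FKG71] yields advantage $\Omega(1/n)$. The influence theorem of Graham and Grimmett [GG06] yields $\Omega(\log n/n)$ when the marginals are bounded away from 0 and 1. Further influence inequalities are known for sparse, rapidly mixing models [KLMM24].

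The majority rule used in [BBL98, OW13] fails here. If two thirds of the variables are tied together by strong couplings, majority says almost nothing about a function of the rest. Identifying the model first is not an option either, since this can take a number of examples exponential in the coupling strengths [SW12]. Even for a known model, approximating the partition function with fields of both signs is #BIS-hard [GJ07].

The paper contains tools, a negative result and a learning algorithm. In Section 3 we compare the example to be classified with a second example, and group the variables on which they differ into clusters. When the couplings are known, a vote among the clusters predicts every monotone function with advantage $\Omega(1/\sqrt n)$.

In Section 4 we show that the exponent in [KLV94] is the right one if the distribution is unknown and is assumed only to be associated. The proof is information-theoretic.

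Section 5 contains the main result, Theorem 7. Under every unknown ferromagnetic distribution of fixed order, monotone functions are weakly learnable in polynomial time with advantage $\Omega(1/\sqrt{1+H})$, and hence $\Omega(1/\sqrt n)$. As in [KLV94], the guarantee holds separately on positive and on negative examples, however rare either kind may be. For the uniform distribution itself, our bound is a logarithmic factor below that of [OW13].

## 2 Definitions and Notation

### 2.1 Some classes of distributions

**Ferromagnetic distributions.** Fix a constant $r\ge2$ and let $n\ge r$. Let $\mathcal T$ consist of the sets $T\subseteq\{1,\dots,n\}$ with $2\le|T|\le r$. Put $N=|\mathcal T|$ and $x_T=\prod_{i\in T}x_i$. A distribution $\mu$ on $\{0,1\}^n$ is *ferromagnetic of order $r$* if

$$\mu(x)\propto\exp\Big(\sum_i\theta_ix_i+\sum_{T\in\mathcal T}J_Tx_T\Big),$$

where the *fields* $\theta_i$ are arbitrary reals and the *couplings* $J_T$ are nonnegative. Order 2 gives the ferromagnetic Ising models, and $J=0$, $\theta=0$ gives the uniform distribution. We write $H$ for the entropy of $\mu$ in bits.

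**Associated distributions.** A distribution is *associated* if any two nondecreasing real functions have nonnegative covariance. Ferromagnetic distributions are associated [FKG71]. Harris's inequality [H60] states that independent variables are associated. Hence so is any nondecreasing image of them.

### 2.2 Weak learning

**Examples.** The target is a monotone $f:\{0,1\}^n\to\{0,1\}$, with $p=\mu(f=1)$ strictly between 0 and 1. Oracles POS and NEG return independent draws from $D^+=\mu(\cdot\mid f=1)$ and $D^-=\mu(\cdot\mid f=0)$. The learner knows neither $\mu$ nor $p$.

**Advantage.** As in [KLV94], hypotheses may be randomized. A hypothesis has *advantage* $\gamma$ if it is correct with probability at least $\frac12+\gamma$ under $D^+$, and also under $D^-$.

**Statistics.** A *statistic* is a randomized function $\Phi$ of $x$ with values in $[-1,1]$. Its *gap* is

$$\operatorname{gap}(\Phi)=\mathbf E_{D^+}\Phi-\mathbf E_{D^-}\Phi=\frac{\operatorname{Cov}_\mu(f,\Phi)}{p(1-p)}.$$

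**Notational conventions.** We set $\operatorname{sgn}(0)=0$. For symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semidefinite. Coins of bias $e^{-t}$, for rational $t$, can be simulated with exponentially small error, and we treat them as exact.

## 3 Useful Tools for Dependent Variables

### 3.1 Selecting a statistic, and voting on a uniform cube

It suffices to produce a list containing one statistic of large gap.

**Lemma 1** *Suppose we are given $\gamma_0,\delta>0$ and a list of polynomial-time statistics, one of which has gap $\gamma\ge\gamma_0$. Then with probability $1-\delta$ we can find a hypothesis of advantage $\gamma/16$, in time polynomial in $n$, the length of the list, $1/\gamma_0$ and $\log(1/\delta)$.*

**Proof:** By Chernoff bounds we can estimate both means of every statistic to within $\gamma_0/16$. The statistic $\Phi$ with the largest estimated gap has true gap at least $3\gamma/4$. Let $a$ be the midpoint of its two estimated means, and predict 1 with probability $\frac12+(\Phi-a)/4$. The advantage is at least $(3\gamma/8-\gamma/16)/4>\gamma/16$. ∎

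The next lemma is a conditional form of the bounds for majority in [BBL98, AM06]. We prove it by Katona's circle method [K72].

**Lemma 2** *Let $U\subseteq\{-1,1\}^k$ be nonempty and upward closed, and suppose it never contains both $s$ and $-s$. For $s$ uniform on $U$,*

$$\mathbf E\operatorname{sgn}(s_1+\dots+s_k)\ge\frac1{4\sqrt k}.$$

**Proof:** Identify $s$ with its set of positive coordinates. Any two members of $U$ intersect, since otherwise the complement of one would contain the other. Let $\alpha_j$ be the fraction of $j$-sets that lie in $U$. We claim that

$$j\alpha_{k-j}\ge(k-j)\alpha_j\qquad(0\le j<k/2).\tag{1}$$

This is clear for $j=0$, as $\alpha_0=0$. For $j\ge1$, arrange the coordinates on a circle, and suppose $U$ contains $a\ge1$ arcs of length $j$. At most $j$ such arcs can pairwise intersect [K72], so $a\le j$. Lengthening the arcs by one in both possible ways produces at least one more arc than before. Hence $U$ contains at least $a+k-2j\ge a(k-j)/j$ arcs of length $k-j$. Averaging over the arrangements proves (1).

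Now let $s$ be uniform on the whole cube, and let $Z=\sum_a s_a$. Inequality (1) says that $\alpha_{k-j}-\alpha_j\ge\frac{k-2j}{k}(\alpha_{k-j}+\alpha_j)$. Summing over the levels and applying Harris's inequality gives

$$\mathbf E[1_U\operatorname{sgn}Z]\ge\frac{\mathbf E[1_U|Z|]}k\ge\frac{\mathbf E[1_U\max(Z,0)]}k\ge\Pr[U]\,\frac{\mathbf E|Z|}{2k}.$$

Finally, Hölder's inequality gives $\mathbf E|Z|\ge(\mathbf EZ^2)^{3/2}/(\mathbf EZ^4)^{1/2}\ge\sqrt{k/3}$. ∎

### 3.2 Turning two examples into a cube

For order 2 and known couplings, the construction below is the two-replica cluster representation of Redner, Machta and Chayes [RMC98], which builds on [SW87, ES88]. Related "foldings" appear in [BG13]. We shall also need to run it with incorrect couplings.

Say that a pair $(x,y)$ *splits* $T$ if $(x\vee y)_T=1$ and $x_T=y_T=0$. Let $\psi\in\{0,1\}^{\mathcal T}$ indicate the split sets. Since $x_T+y_T=(x\vee y)_T+(x\wedge y)_T-\psi_T$, a ferromagnetic $\mu$ satisfies

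$$\mu(x)\mu(y)=\mu(x\vee y)\,\mu(x\wedge y)\,e^{-\langle J,\psi\rangle}.$$

A *pair law with couplings $J$* is any distribution under which, given $x\wedge y$ and $x\vee y$, the probability of $(x,y)$ is proportional to $e^{-\langle J,\psi\rangle}$. Thus $\mu\times\mu$ is such a law, whatever the fields.

Given $(x,y)$ and a nonnegative vector $K\in\mathbb R^{\mathcal T}$, proceed as follows.

1. Independently *activate* each $T$ having $x_T=1$ or $y_T=1$, with probability $1-e^{-K_T}$.
2. Among the coordinates where $x$ and $y$ differ, join any two that lie in a common active set. The connected components are the *clusters*, and $k$ denotes their number.
3. On the $a$th cluster, $x_i-y_i$ has a constant value. Call it $s_a\in\{-1,1\}$.

The *frame* $F$ consists of $x\wedge y$, $x\vee y$ and the list of active sets. It determines the clusters. For $s\in\{-1,1\}^k$, let $x(s)$ be obtained from $x\wedge y$ by turning on the clusters with $s_a=1$. The pairs compatible with $F$ are exactly the pairs $(x(s),x(-s))$. Exchanging $x$ and $y$ preserves the frame and negates $s$.

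Within a frame, $\psi$ is a function of $s$. Let $\bar\psi$ be its uniform average, and define

$$G(s)=\bar\psi-\psi(s),\qquad M_F=2^{-k}\sum_sG(s)G(s)^{\mathsf T}.$$

Each $\psi_T$ depends on at most $r$ signs, so $G$ and $M_F$ can be computed in polynomial time. Their entries lie in $[-1,1]$.

**Lemma 3** *Let $(x,y)$ have a pair law with couplings $J$, and build the frame with $K$. Then*

$$\Pr[s\mid F]\propto\exp\langle J-K,G(s)\rangle.\tag{2}$$

*Moreover, for every frame and every $v\in\mathbb R^{\mathcal T}$,*

$$\max_s\,\langle v,G(s)\rangle^2\le N\,v^{\mathsf T}M_Fv.\tag{3}$$

**Proof:** The sets eligible for activation are the unsplit sets with $(x\vee y)_T=1$. An active set contributes a factor $1-e^{-K_T}$ to the probability of the list of active sets, and an eligible inactive set contributes $e^{-K_T}$. That probability is therefore $e^{\langle K,\psi\rangle}$ times a quantity depending only on $F$. Multiplying by $e^{-\langle J,\psi\rangle}$ gives (2).

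The function $\langle v,G(s)\rangle$ is even, has mean zero, and is a multilinear polynomial of degree at most $r$. So it has at most $N$ monomials. The sum of its squared coefficients is $v^{\mathsf T}M_Fv$, and (3) follows from the Cauchy–Schwarz inequality. ∎

**Theorem 4** *Let $\mu$ be ferromagnetic with couplings $J$. On input $x$, draw $y$ from $\mu$, build the frame with $K=J$, and output $\operatorname{sgn}(\sum_as_a)$. This statistic has gap at least $1/(4\sqrt n)$ for every nonconstant monotone target.*

**Proof:** Consider any statistic $\Phi$ that draws $y$ from $\mu$ and changes sign when $x$ and $y$ are exchanged. It has mean zero under $D^+\times D^+$ and under $D^-\times D^-$. Its means under $D^+\times D^-$ and $D^-\times D^+$ are opposite. Since $\mu=pD^++(1-p)D^-$,

$$\operatorname{gap}(\Phi)=\mathbf E_{D^+\times D^-}\Phi.\tag{4}$$

Under $D^+\times D^-$, the law of $s$ given $F$ is the law (2) conditioned on

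$$U_F=\{s: f(x(s))=1,\ f(x(-s))=0\}.\tag{5}$$

This set is upward closed and never contains both $s$ and $-s$. For $K=J$ the law (2) is uniform, so Lemma 2 applies. ∎

## 4 A Negative Result

Association by itself is enough for the advantage obtained in [KLV94]. The argument is a standard one (compare [N80]).

**Proposition 5** *If $\mu$ is associated, then some variable $x_i$ has gap at least $1/n$.*

**Proof:** The function $\sum_ix_i-f(x)$ is nondecreasing, so $\sum_i\operatorname{Cov}(f,x_i)\ge\operatorname{Var}f$. ∎

We now show that association gives little more when the distribution is unknown. The building blocks are random monotone formulae of the kind used in [T96, BBL98].

**Theorem 6** *Fix an integer $a\ge1$, and let $A$ make at most $n^a$ calls to POS and NEG. Suppose that for every associated $\mu$ and every monotone $f$ with $0<p<1$, algorithm $A$ attains advantage $\gamma(n)$ with probability at least $\frac12$. Then $\gamma(n)=O(\log^3n/n)$.*

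**Proof:** Let $n$ be large, and put

$$m=100n^a+n^3,\quad w=\lceil10\ln(mn)\rceil,\quad L=\lceil\log_2n\rceil,\quad b=2\Big\lfloor\frac n{2(L+1)}\Big\rfloor.$$

We use layers $0,\dots,L$ of $b$ variables each, and fix any remaining variables to 0. We write $|v|$ for the number of ones in $v$.

*Random formulae.* A random CNF of rate $\lambda\le1$ on $b$ variables contains each monotone clause of width $w$ an independent Poisson number of times, with mean $\lambda/\binom{b/2}w$. It accepts a given vector of weight $j$ with probability

$$\pi_\lambda(j)=e^{-\lambda\rho(j)},\qquad\rho(j)=\binom{b-j}w\Big/\binom{b/2}w.$$

Let $I$ be the set of integers within $b/(10w)$ of $b/2$. Since $\rho(j+1)/\rho(j)=1-w/(b-j)$, we have $\frac12\le\rho\le2$ on $I$. Consequently, on $I$,

$$\lambda/4\le1-\pi_\lambda\le2\lambda,\qquad\pi_\lambda\text{ has Lipschitz constant at most }5\lambda w/b.\tag{6}$$

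*The instance.* Put $\lambda=1/(20w)$. Independently choose CNFs $g_{\ell j}$ of rate $\lambda$, for $1\le\ell\le L$ and $1\le j\le b$, and one CNF $g$ of rate 1.

To generate an example, draw independent fair bits $u^\ell_j$ and independent uniform numbers $\sigma_\ell,\tau^\ell_j\in[0,1]$. Let $z^\ell_j=1[\sigma_\ell+\tau^\ell_j\ge1]$. Set $x^0=v^0=u^0$, and for $\ell\ge1$ set

$$t^\ell_j=g_{\ell j}(v^{\ell-1}),\qquad v^\ell_j=u^\ell_j\wedge t^\ell_j,\qquad x^\ell_j=u^\ell_j\wedge(t^\ell_j\vee z^\ell_j).$$

The example is $x=(x^0,\dots,x^L)$, and its label is $g(v^L)$. The vector $x$ is a nondecreasing function of independent variables, so its law is associated. Also $v^\ell=x^\ell\wedge t^\ell$, so by induction the label is a monotone function of $x$.

*An ideal source.* Replace every evaluation of a CNF by a fresh coin whose bias is the corresponding $\pi_\lambda(|v|)$ or $\pi_1(|v|)$. If $|v|\notin I$, use the nearest weight in $I$. We claim that $m$ ideal examples are within total variation distance $o(1)$ of $m$ examples from a random instance.

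In the ideal source, given the preceding layer, the bits of $v^\ell$ are independent with mean in $[\frac12-\lambda,\frac12]$. By Chernoff bounds, with probability $1-o(1)$ the $m$ vectors $v^\ell$ at each layer all have weight in $I$, and any two have at most $0.3b$ common zeros.

Fix such vectors and evaluate a fresh CNF on them. The numbers of clauses falsified by just one vector are independent Poisson variables. The expected number falsified by two given vectors is at most $0.6^w$. Deleting these shared clauses and replacing them by independent copies for each vector produces the ideal coins. This changes some output with probability at most $2m^2\,0.6^w$. Coupling layer by layer, over at most $n+1$ CNFs, proves the claim.

*Prediction in the ideal source.* We next show that every $h:\{0,1\}^n\to[0,1]$ satisfies

$$|\operatorname{Cov}(h(x),\text{label})|=O(w^2/b).\tag{7}$$

The source is invariant under permutations within each layer, so we may assume that $h$ depends only on the weights $|x^\ell|$.

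Give a site the *state* 0 if $u^\ell_j=0$, the state 1 if $v^\ell_j=1$, and the state $*$ otherwise. Let $V_\ell$ and $S_\ell$ count the states 1 and $*$ in layer $\ell$. Given all the states, the label and the weights $|x^\ell|$ are independent. A binomial variable with a uniform random bias is uniform, so $|x^\ell|$ is uniform on $\{V_\ell,\dots,V_\ell+S_\ell\}$.

Put $d=\lfloor\lambda b/16\rfloor$. By (6), we have $S_\ell\ge d$ for all $\ell\ge1$, except with probability $Le^{-\Omega(b/w)}$. We may therefore replace $S_\ell$ by $\max(S_\ell,d)$ in these intervals for $\ell\ge1$, defining $h$ to be 0 at impossible weights.

Let $\bar h$ and $\bar f$ be the means of $h$ and of the label given the states. Changing one state in a layer $\ell\ge1$ moves the endpoints of one interval by at most 1. This changes $\bar h$ by at most $2/d$. The mean $\bar f$ depends only on $V_L$, with Lipschitz constant $5w/b$.

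Reveal the states one at a time, layer by layer. Suppose the state just revealed, in layer $\ell$, is altered, and the later states are generated with the same randomness. Since $5\lambda w/b=1/(4b)$, the expected number of altered states in layer $\ell+i$ is at most $4^{-i}$.

The martingale increment of $\bar f$ at this site is therefore at most $5(w/b)4^{\ell-L}$ in absolute value. That of $\bar h$ is at most $3/d$ if $\ell\ge1$, and at most 1 if $\ell=0$. Summing the products of the increments gives

$$|\operatorname{Cov}(\bar h,\bar f)|\le5w\,(4^{-L}+4/d)=O(w^2/b),$$

which proves (7).

*Conclusion.* Use the first $100n^a$ examples to answer the calls of $A$. Let $h(x)$ be the probability that its hypothesis predicts 1, with $h=0$ if the examples run out. Compute the empirical covariance of $h$ and the label on the last $n^3$ examples. With probability $1-o(1)$, it is within $1/n$ of the true covariance.

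The ideal label has mean in $[e^{-2},e^{-1/2}]$. By the coupling and Chernoff bounds, a random instance has $0.1\le p\le0.7$ with probability $1-o(1)$, and then the examples suffice with probability $1-o(1)$. So with probability at least $\frac12-o(1)$ the empirical covariance is at least $0.18\gamma-1/n$. For the ideal source it is $O(w^2/b)$ with probability $1-o(1)$. Hence $\gamma=O(w^2/b)=O(\log^3n/n)$. ∎

## 5 Learning under Unknown Ferromagnetic Distributions in Polynomial Time

We cannot hope to recover the couplings used in Theorem 4. We shall instead find a vector $K$ that makes the cluster signs nearly uniform on most frames, together with a test that certifies such frames. The test is needed because $p$ may be exponentially small, so that the positive examples could all produce exceptional frames. In that event the test itself predicts the label.

**Theorem 7** *There is an absolute constant $c>0$ such that, for each fixed $r\ge2$, some algorithm has the following property. For every ferromagnetic $\mu$ of order $r$ and every nonconstant monotone $f$, given only $n$, $\delta$, POS and NEG, it outputs with probability at least $1-\delta$ a polynomial-time randomized hypothesis of advantage*

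$$\frac c{\sqrt{1+H}}\ \ge\ \frac c{\sqrt{1+n}}.$$

*Its running time is polynomial in $n$ and $\log(1/\delta)$, and does not depend on $J$, $\theta$ or $p$.*

**Proof:** For an integer constant $C_r$, put

$$\Lambda=C_rn,\quad B=N\Lambda,\quad\eta=\frac1{10^6\,nN^3\Lambda^2},\quad m=\Big(\frac{40B^2}\eta\Big)^2,\quad\zeta=2^rNe^{-\Lambda}.$$

We also use sample sizes $m'=O((N/\eta)^2\log2N)$ and $m''=O(n)$. Since $m$ and $m'$ are polynomial in $n$ and $\Lambda$, we can choose $C_r$ so that $(m+m')\zeta\le0.01$. In particular, $8\zeta\le\eta$.

**Algorithm A:**

**Step 1.** For every multiple $\hat p\in[0,1]$ of $1/(100(2m+2m'+m''))$, run $O(\log(2/\delta))$ independent trials. In each trial, all vectors are drawn independently from $\hat pD^++(1-\hat p)D^-$. A trial has three substeps.

- **Substep 1.1.** Start with $K^1=0$. For $t=1,\dots,m$, draw a pair, build its frame with $K^t$, and compute $G^t=G(s)$. Obtain $K^{t+1}$ from $K^t+(\Lambda/\sqrt m)G^t$ by clipping each coordinate to $[0,\Lambda]$. Let $K$ be a uniformly chosen one of $K^1,\dots,K^m$. All further frames of this trial are built with $K$.

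- **Substep 1.2.** Let $\hat M$ be the average of $M_F$ over $m'$ new pairs, and let $W=\hat M+2\eta I$, where $I$ is the identity matrix. Call a frame *regular* if $\operatorname{tr}(W^{-1}M_F)\le100N$. Let $E_q$ be the event that the frame is regular and has at most $q$ clusters.

- **Substep 1.3.** Store $m''$ new vectors. For each $1\le q\le n$, record the three statistics
$$1_{E_q}\operatorname{sgn}\Big(\sum_as_a\Big),\qquad1_{E_q},\qquad-1_{E_q}.$$
On input $x$, they are evaluated on the pair $(x,y)$, where $y$ is a random stored vector.

**Step 2.** Apply Lemma 1 to all recorded statistics, with $\gamma_0=1/(320\sqrt{n+1})$ and confidence parameter $\delta/2$.

The update in Substep 1.1 resembles contrastive divergence [H02], and we analyze it with the potential argument for online gradient descent [Z03]. Substep 1.2 is a second-moment outlier test, as in [DV04]. Storing examples in the hypothesis follows the proof of Theorem 22 in [KLV94].

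We first deal with large couplings. Call $T$ *heavy* if $J_T>\Lambda$, and put $J^*_T=\min(J_T,\Lambda)$. Let $P^*$ be the pair law with couplings $J^*$ that gives $(x\wedge y,x\vee y)$ the same distribution as $\mu\times\mu$ does.

**Lemma 8** *Under $P^*$, each heavy set is split with probability at most $2^re^{-\Lambda}$. The total variation distance between $P^*$ and $\mu\times\mu$ is at most $\zeta$.*

**Proof:** Condition on $x\wedge y$ and $x\vee y$, and consider either law. Temporarily set the coupling of a heavy $T$ to zero, and build a frame using the resulting couplings. By (2) the signs are uniform. With probability at least $2^{-r}$, all clusters meeting $T$ have the same sign, and then $T$ is not split.

Restoring the coupling multiplies the weight of every pair that splits $T$ by at most $e^{-\Lambda}$, and leaves the other weights unchanged. So under either law, $T$ is split with probability at most $2^re^{-\Lambda}$. The two laws coincide when conditioned on splitting no heavy set, and a union bound finishes the proof. ∎(Lemma 8)

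Call a trial *ideal* if the pairs in Substeps 1.1 and 1.2 come from $P^*$ and the stored vectors come from $\mu$. For the value of $\hat p$ nearest to $p$, an actual trial is within total variation distance $0.02$ of an ideal one. We analyze an ideal trial. Write $\Delta=J^*-K$, and let $M$ be the mean of $M_F$ under $P^*$ for frames built with $K$.

**Analysis of Substep 1.1.**

**Lemma 9** *With probability at least $0.9$, we have $\Delta^{\mathsf T}M\Delta\le\eta$. In that case $M_{TT}\le2N\eta$ for every heavy $T$.*

**Proof:** Fix any $K\in[0,\Lambda]^{\mathcal T}$ and a frame, and let $Q(s)=\langle\Delta,G(s)\rangle$. Then $|Q|\le B$. Under uniform signs, $Q$ has mean zero and variance $\Delta^{\mathsf T}M_F\Delta$.

Consider the law proportional to $e^{uQ}$, for $0\le u\le1$. The derivative in $u$ of the mean of $Q$ under this law is the variance of $Q$. The law has density at least $e^{-2uB}$ relative to the uniform law, so this variance is at least $e^{-2uB}\Delta^{\mathsf T}M_F\Delta$. By (2), the case $u=1$ is the law of $s$ given $F$. Integrating, we obtain

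$$\mathbf E[Q\mid F]\ge\frac{\Delta^{\mathsf T}M_F\Delta}{4B}.\tag{8}$$

Let $\alpha=\Lambda/\sqrt m$. Clipping does not increase the Euclidean distance to $J^*$, so

$$\|J^*-K^{t+1}\|^2\le\|J^*-K^t\|^2-2\alpha\langle J^*-K^t,G^t\rangle+\alpha^2N.$$

Summing over $t$ and using $\|J^*\|^2\le N\Lambda^2$ gives

$$\frac1m\sum_{t=1}^m\langle J^*-K^t,G^t\rangle\le\frac B{\sqrt m}.$$

Take expectations and apply (8) at each step. The randomly chosen $K$ satisfies $\mathbf E[\Delta^{\mathsf T}M\Delta]\le4B^2/\sqrt m=\eta/10$. Markov's inequality proves the first assertion.

Now suppose $\Delta^{\mathsf T}M\Delta\le\eta$. By (3), the frames with $\max_s|Q|>1$ have probability at most $N\eta$. On any other frame, the law of $s$ has density at least $e^{-2}$, so

$$(M_F)_{TT}\le\bar\psi_T\le e^2\Pr[\psi_T=1\mid F].$$

For heavy $T$, Lemma 8 now gives $M_{TT}\le N\eta+8\zeta\le2N\eta$. ∎(Lemma 9)

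**Analysis of Substep 1.2.** By Chernoff bounds, with probability at least $0.99$ every entry of $\hat M$ is within $\eta/N$ of the corresponding entry of $M$. Then

$$M\preceq W\preceq M+3\eta I.\tag{9}$$

From now on we fix $K$ and $W$ satisfying (9) and the conclusions of Lemma 9. The next lemma concerns the true law $\mu\times\mu$, and its first assertion holds for every regular frame, however unlikely.

**Lemma 10** *Under $\mu\times\mu$, given any regular frame, the law of $s$ is proportional to $e^{Q(s)}$ with $\max_s|Q(s)|\le1/(50\sqrt n)$. Furthermore, $\Pr[E_q]\ge0.97$ for $q=\min(n,\lfloor100(H+1)\rfloor)$.*

**Proof:** A positive semidefinite matrix has norm at most its trace. Applying this to $W^{-1/2}M_FW^{-1/2}$, we see that a regular frame satisfies

$$M_F\preceq100N\,W\preceq100N(M+3\eta I).$$

For heavy $T$, inequality (3) then gives

$$\max_sG_T(s)^2\le100N^2(2N+3)\eta<\tfrac14.$$

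A nonconstant function with values in $\{0,1\}$ differs from its mean by at least $\frac12$ somewhere. Hence $\psi_T$ is constant and $G_T$ vanishes identically. Since $J$ and $J^*$ differ only on heavy sets, the exponent in (2) is $Q=\langle\Delta,G\rangle$. Using (3) again,

$$\max_sQ(s)^2\le100N^2(\eta+3\eta N\Lambda^2)\le400N^3\Lambda^2\eta=\frac1{2500\,n}.$$

For the second assertion, the mean of $\operatorname{tr}(W^{-1}M_F)$ under $P^*$ is at most $N$, by (9). So under $\mu\times\mu$ the frame is irregular with probability at most $0.01+\zeta\le0.02$.

Given a regular frame, every value of $x$ has probability at most $2\cdot2^{-k}$. Its conditional entropy is therefore at least $k-1$. Conditioning does not increase entropy on average, so

$$\mathbf E[k\,1_{\text{regular}}]\le H+1.$$

Thus regular frames with $k>100(H+1)$ have probability at most $0.01$. ∎(Lemma 10)

**Analysis of Substep 1.3.** Let $q$ be as in Lemma 10.

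**Lemma 11** *If $y$ is drawn from $\mu$, then one of the three statistics for $q$ has gap at least $1/(160\sqrt{H+1})$.*

**Proof:** Suppose first that $E_q$ has probability at least $\frac12$ under $D^+\times D^-$. Given a frame in $E_q$, the signs then have the law of Lemma 10 conditioned on the set $U_F$ of (5). The density of this law relative to the uniform law on $U_F$ differs from 1 by at most

$$e^{1/(25\sqrt n)}-1\le\frac1{8\sqrt n}.$$

By Lemma 2, the conditional mean of $\operatorname{sgn}(\sum_as_a)$ is at least

$$\frac1{4\sqrt k}-\frac1{8\sqrt n}\ge\frac1{8\sqrt q}.$$

The first statistic changes sign when $x$ and $y$ are exchanged. By (4), its gap is at least $1/(16\sqrt q)\ge1/(160\sqrt{H+1})$.

Suppose instead that $E_q$ fails with probability more than $\frac12$ under $D^+\times D^-$. By symmetry the same holds under $D^-\times D^+$. If $p\le\frac12$, then $\mu\ge\frac12D^-$ pointwise. So $E_q$ fails with probability at least $\frac14$ under $D^+\times\mu$, and by Lemma 10 with probability at most $0.06$ under $D^-\times\mu$. Hence $-1_{E_q}$ has gap at least $0.19$. If $p>\frac12$, exchanging the roles of $D^+$ and $D^-$ gives the same bound for $1_{E_q}$. ∎(Lemma 11)

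The gap in Lemma 11 is the mean, over $y$, of a quantity in $[-2,2]$. By Chebyshev's inequality, with probability at least $0.99$, averaging over $m''=O(n)$ stored vectors changes it by at most $1/(320\sqrt{n+1})$.

Thus, for the best $\hat p$, an actual trial records a statistic of gap at least $1/(320\sqrt{H+1})$ with probability at least $1-0.1-0.01-0.01-0.02>\frac12$. Some trial does so with probability at least $1-\delta/2$. Lemma 1 then gives the theorem with $c=1/5120$.

For fixed $r$, the grid of values $\hat p$, the samples and the matrices all have polynomial size. The time bounds for learning and for evaluating the hypothesis follow. This completes the proof of Theorem 7. ∎

Because the algorithm does not depend on the sizes of the parameters, hard constraints are allowed as well.

**Corollary 12** *The conclusion of Theorem 7, with $c/2$ in place of $c$, holds when $\mu$ is uniform on the solutions of an unknown system of implications $x_i\le x_j$ and $0<p<1$.*

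**Proof:** Give each implication the weight $\exp(tx_ix_j-tx_i)$. This defines a ferromagnetic distribution of order 2, which converges to $\mu$ as $t\to\infty$. Its entropy and its two conditional distributions converge too. Algorithm A, run with confidence parameter $\delta/2$, draws a number of examples independent of $t$. Its guarantee therefore passes to the limit. ∎

In the group learning model of [KLV94], one must classify a group of independent examples that are all positive or all negative. A majority vote of our hypothesis over the group, analyzed by Chernoff bounds, gives the following.

**Corollary 13** *Under an unknown ferromagnetic distribution of fixed order, monotone functions are group learnable in polynomial time with error $\epsilon$, using groups of size $O((1+H)\log(2/\epsilon))$.*

## 6 Concluding Remarks

The uniform distribution is ferromagnetic. By [BBL98], the worst-case advantage in Theorem 7 therefore cannot be raised by more than a factor $O(\log n)$. We do not know whether that factor can be gained in polynomial time for all ferromagnetic distributions.

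The log-supermodular distributions, those satisfying $\mu(x\vee y)\mu(x\wedge y)\ge\mu(x)\mu(y)$, lie between the classes of Theorems 6 and 7. The best advantage under an unknown distribution of this kind remains open.

## References

[AM06] K. Amano, A. Maruoka. On learning monotone Boolean functions under the uniform distribution. *Theoretical Computer Science*, 350, 2006.

[BG13] J. van den Berg, A. Gandolfi. BK-type inequalities and generalized random-cluster representations. *Probability Theory and Related Fields*, 157, 2013.

[BBL98] A. Blum, C. Burch, J. Langford. On learning monotone Boolean functions. *Proceedings of the 39th I.E.E.E. Symposium on Foundations of Computer Science*, 1998.

[DV04] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 68, 2004.

[ES88] R.G. Edwards, A.D. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D*, 38, 1988.

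[FKG71] C.M. Fortuin, P.W. Kasteleyn, J. Ginibre. Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics*, 22, 1971.

[GJ07] L.A. Goldberg, M. Jerrum. The complexity of ferromagnetic Ising with local fields. *Combinatorics, Probability and Computing*, 16, 2007.

[GG06] B.T. Graham, G.R. Grimmett. Influence and sharp-threshold theorems for monotonic measures. *Annals of Probability*, 34, 2006.

[H60] T.E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

[H02] G.E. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 14, 2002.

[K72] G.O.H. Katona. A simple proof of the Erdős–Chao Ko–Rado theorem. *Journal of Combinatorial Theory, Series B*, 13, 1972.

[KLV94] M. Kearns, M. Li, L.G. Valiant. Learning Boolean formulas. *Journal of the A.C.M.*, 41(6), 1994.

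[KLMM24] F. Koehler, N. Lifshitz, D. Minzer, E. Mossel. Influences in mixing measures. *Proceedings of the 56th A.C.M. Symposium on Theory of Computing*, 2024.

[N80] C.M. Newman. Normal fluctuations and the FKG inequalities. *Communications in Mathematical Physics*, 74, 1980.

[OW13] R. O'Donnell, K. Wimmer. KKL, Kruskal–Katona, and monotone nets. *SIAM Journal on Computing*, 42(6), 2013.

[RMC98] O. Redner, J. Machta, L.F. Chayes. Graphical representations and cluster algorithms for critical points with fields. *Physical Review E*, 58, 1998.

[SW12] N.P. Santhanam, M.J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *I.E.E.E. Transactions on Information Theory*, 58, 2012.

[SW87] R.H. Swendsen, J.-S. Wang. Nonuniversal critical dynamics in Monte Carlo simulations. *Physical Review Letters*, 58, 1987.

[T96] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16, 1996.

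[Z03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of the 20th International Conference on Machine Learning*, 2003.
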